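# Singular multipliers of a regular state constraint: the exact smoothness threshold for extremals of control problems with integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stationarity conditions of Dmitruk and Osmolovskii for Volterra-type control problems on a variable time interval, the multiplier of a state constraint is a measure. We find how smooth the data must be to exclude a singular continuous component of this measure. Consider a problem with $C^2$ data, $r$ controls, regular mixed constraints, and one regular first-order state constraint that is inactive at the endpoints. If the dynamics and the mixed constraints are of class $C^{r-1,1}$, then stationarity and the nonstrict Legendre condition exclude such a component, and the maximum condition makes the measure absolutely continuous. For every $r\ge3$ we construct a problem whose data belong to $C^{r-1,\gamma}$ for all $\gamma<1$, and a normal Pontryagin extremal whose unique multiplier is purely singular and continuous. The example is an extremal; its optimality is not claimed.

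*Key words and phrases.* Volterra-type equation, state constraint, singular measure, energy evolution law, Legendre condition, Morse–Sard theorem.

## 1. Introduction

In problems with ordinary differential equations (ODEs), regular mixed constraints have bounded multipliers, whereas state constraints have measures as multipliers. Dmitruk and Osmolovskii [7] proved the same for an extended weak minimum in problems with Volterra-type equations on a variable time interval. Suppose now that the total time derivative of a state constraint is itself regular with respect to the control. One may then hope to improve their result by removing the singular component of this measure as well. We determine how far the optimality conditions allow this.

Under the strengthened Legendre condition or uniform convexity, the multiplier of a regular first-order constraint is Lipschitz continuous. See Hager [11] and Gorbacheva and Karamzin [10] for ODEs, and Bonnans and de la Vega [5] for integral equations. Frankowska [9] obtained absolute continuity of the adjoint state under differentiability and monotonicity assumptions on the maximized Hamiltonian. Dmitruk and Samylovskiy [8] described the measure for an extended weak minimum with one boundary arc on which the control is Lipschitz. Without assumptions of these kinds, the closest results known to us concern regular Pontryagin extremals of ODE problems. Their multiplier is continuous and, for twice differentiable data, Hölder continuous with exponent $1/2$ (Arutyunov and Karamzin [1]; see also [2]). This leaves room for a function of Cantor type.

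We show that such functions do occur, and that the answer depends on the smoothness of the data compared with the number $r$ of controls. For one regular state constraint and under the Legendre condition, smoothness $C^2\cap C^{r-1,1}$ excludes them (Theorem 1). For $r\ge3$, no smaller Hölder smoothness does, even for ODEs and under the full maximum principle (Theorem 2). In particular, for the $C^2$ dynamics assumed in [7], with $C^2$ constraints, the phenomenon begins with exactly three controls. If the dimensions may be large, every nondecreasing function with Hölder exponent above $1/2$ occurs, for any prescribed finite smoothness (Theorem 3).

The positive result rests on the energy evolution law of [7]. The nonstandard term in that law produces exactly the total derivative of the state constraint along the integral equation. Without the law, the conclusion fails even at a weak minimum of a problem with polynomial data.

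The three theorems concern solutions of the optimality conditions. The processes in Theorems 2 and 3 are not asserted to be optimal, so they do not restrict arguments that use optimality in other ways.

Section 2 recalls the problem and its stationarity conditions, and Section 3 states the results. A lemma of Morse–Sard type is proved in Section 4 and gives Theorem 1 in Section 5. Section 6 contains the main construction, from which the examples are obtained in Section 7.

## 2. The problem and its stationarity conditions

Problem A of [7] is

$$x(t)=x(t_0)+\int_{t_0}^t f(t,s,x(s),u(s))\,ds,$$

$$\varphi_0(p)\to\min,\quad \varphi(p)\le0,\quad \eta(p)=0,\qquad p=(t_0,x(t_0),t_1,x(t_1)),$$

$$F(t,x,u)\le0,\qquad G(t,x,u)=0,\qquad \Phi(t,x)\le0 .$$

Here $x\in\mathbb R^n$, the control $u\in\mathbb R^r$ is measurable and bounded, and $d(G)$, $d(\Phi)$ are the dimensions of $G$, $\Phi$. Throughout, all data are defined everywhere, the endpoint functions are $C^1$, and $f,F,G,\Phi$ are $C^2$. (In [7], $F,G,\Phi$ need only be $C^1$.) The class $C^{j,\gamma}$ consists of functions whose derivatives of order $j$ are locally Hölder with exponent $\gamma$. We write $f_t$ and $f_s$ for the derivatives in the first and second arguments.

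**Assumption RMC** (regular mixed constraints [7]). Wherever $F\le0$ and $G=0$, no nontrivial combination of the active gradients $F_{iu}$, with nonnegative coefficients, and of the gradients $G_{ju}$ vanishes.

Fix an admissible process $(x^0,u^0)$ on $[a,b]$ such that

$$\Phi_k(a,x^0(a))<0,\qquad \Phi_k(b,x^0(b))<0\quad\text{for all }k. \tag{1}$$

Consider tuples $(\alpha,\beta,\psi_x,\psi_t,h,m,\mu)$ of the following kind. The entries $\alpha,\beta$ are vectors, and $h,m$ are bounded measurable functions. The functions $\psi_x,\psi_t,\mu_k$ have bounded variation, are left continuous, and are continuous at $a$, with $\mu_k(a)=0$. Set

$$H(t,s,x,u)=\psi_x(t)f(t,s,x,u)+\int_t^b\psi_x(\tau)f_t(\tau,s,x,u)\,d\tau,$$

$$\widehat H=H-h(t)F(s,x,u)-m(t)G(s,x,u),$$

$$l=\sum_{i\ge0}\alpha_i\varphi_i+\beta\eta,\qquad R(t)=\int_a^t f_t(t,s,x^0(s),u^0(s))\,ds .$$

A nonzero tuple is called *stationary* if the following conditions hold, with $H$ and $\widehat H$ evaluated at $(t,t,x^0(t),u^0(t))$:

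a) $\alpha\ge0$, $h\ge0$, $d\mu_k\ge0$, and $\alpha_i\varphi_i=0$ for $i\ge1$, $h_iF_i=0$, $\Phi_k\,d\mu_k=0$;

b) the adjoint equations

$$-d\psi_x=\widehat H_x\,dt-\sum_k\Phi_{kx}\,d\mu_k,\qquad -d\psi_t=\widehat H_s\,dt-\sum_k\Phi_{kt}\,d\mu_k-d\psi_x\,R;$$

c) the transversality conditions

$$\psi_x(a)=l_{x_0},\quad \psi_t(a)=l_{t_0},\quad \psi_x(b)=-l_{x_1},\quad \psi_t(b)=-l_{t_1}+\psi_x(b)R(b);$$

d) $\widehat H_u=0$ a.e.;

e) the energy evolution law $H+\psi_t=0$ a.e.

By [7, Theorem 3.1], an extended weak minimum satisfying (1) has a stationary tuple.

We use two further standard conditions. The *maximum condition* says that, for almost every $t$, the value $u^0(t)$ maximizes $H(t,t,x^0(t),\cdot)$ subject to the mixed constraints. The *Legendre condition* says that, for almost every $t$ at which the active gradients $F_{iu},G_{ju}$ are linearly independent, $\widehat H_{uu}$ is negative semidefinite on their common kernel. For a stationary tuple, the first implies the second.

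## 3. Main results

Put

$$\Gamma_k(t,u)=\Phi_{kt}(t,x^0(t))+\Phi_{kx}(t,x^0(t))\big(f(t,t,x^0(t),u)+R(t)\big).$$

Then $\frac d{dt}\Phi_k(t,x^0(t))=\Gamma_k(t,u^0(t))$ a.e. For a vector $c$, write $\Gamma_c=\sum c_k\Gamma_k$.

Let $U(t)$ be the set of $u$ such that every neighborhood of $(t,u)$ contains $(\tau,u^0(\tau))$ for a set of $\tau$ of positive measure. This is the closure in measure of Dubovitskii and Milyutin. Each $U(t)$ is nonempty and compact.

**Assumption RSC** (regular state constraints). Let $t\in[a,b]$ and $u\in U(t)$, and let $c\ge0$, $c\neq0$, be supported on the state constraints active at $t$. If $\Gamma_c(t,u)=0$, then the vector $\Gamma_{cu}(t,u)$ and the active gradients $F_{iu},G_{ju}$ at $(t,x^0(t),u)$ are linearly independent.

For one state constraint this is a regularity condition of Gamkrelidze type. Set $\varkappa=\max\{2,\;r-d(G)\}$.

**Theorem 1.** *Assume RMC, RSC and (1), and let a stationary tuple satisfy the Legendre condition. Suppose that one of the following holds:*

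*(i) $f,F,G\in C^{\varkappa-1,1}$, and either $d(\Phi)=1$ or $u^0$ has at most countably many discontinuities;*

*(ii) $f,F,G\in C^\infty$.*

*Then no measure $d\mu_k$ has a singular continuous component. If the tuple also satisfies the maximum condition, then $\mu_k,\psi_x,\psi_t$ are absolutely continuous.*

Our main example shows that the smoothness in (i) cannot be lowered.

**Theorem 2.** *For every $r\ge3$ there is a Problem A with an ODE, three state variables, $r$ controls, no mixed constraints, and one $C^\infty$ state constraint, such that $f\in C^{r-1,\gamma}$ for all $\gamma<1$. It has an admissible process on $[-1,2]$ with these properties:*

*(i) the state constraint is active exactly on $[0,1]$, and $\Gamma_u\equiv(1,0,\dots,0)$;*

*(ii) a stationary tuple exists, is unique up to a positive factor, has $\alpha_0>0$, and satisfies the maximum condition;*

*(iii) its function $\mu$ is continuous and nonconstant, and is locally constant outside a closed set of measure zero.*

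Adding controls that are fixed by equality constraints gives such an example whenever $r-d(G)\ge3$.

**Theorem 3.** *Let $\nu\ge2$ be an integer, and let $\mu$ be a nondecreasing function on $[0,1]$ that is Hölder continuous with an exponent $\gamma>1/2$. There is a Problem A with an ODE, $f\in C^\nu$, no mixed constraints and one $C^\infty$ state constraint, and a process with properties (i), (ii) of Theorem 2, whose measure for $\alpha_0=1$ is $d\mu$. The dimensions depend only on $\nu$ and $\gamma$.*

The ternary Cantor function is covered, since $\log2/\log3>1/2$. We do not determine the exact threshold for several state constraints with an arbitrary measurable control, or within the class of continuous controls.

## 4. Equations with a Lipschitz parameter

We shall need to differentiate identities along a control that is only measurable. The next lemma supplies a substitute for its derivative. The proof adapts the induction of Morse [13] and the density argument of Bates [4].

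Let $Y\subset\mathbb R$ be any set. A function of $(y,w)$, $y\in Y$, is *of class* $\mathrm{Lip}^j$ if it and its $w$-derivatives of order less than $j$ are locally Lipschitz in $(y,w)$. Derivatives in $y$ are taken along $Y$.

**Lemma 4.1.** *Let $\nu\ge1$, and let $\mathcal G:Y\times\mathbb R^N\to\mathbb R^M$ be of class $\mathrm{Lip}^\nu$, with $\mathcal G_w$ continuous in $(y,w)$. Then almost every $y\in Y$ has the following property. If $\mathcal G(y,w)=0$, $\dim\ker\mathcal G_w(y,w)\le\nu$, and $\mathcal G_y(y,w)$ exists, then*

$$\mathcal G_y(y,w)+\mathcal G_w(y,w)\bar w=0\quad\text{for some }\bar w .$$

*Proof.* Call a set of pairs *thick* if the set of its first coordinates $y$ is not Lebesgue null. If a thick set is split into countably many parts, one part is thick. We may therefore localize, shrinking $Y$ when needed. We also use the implicit function theorem with $y$ as a parameter. When the Jacobian is jointly continuous, it preserves the class $\mathrm{Lip}^j$, by the formulas for implicit differentiation.

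*Step 1.* Let $j\ge1$. Let $\chi(y,\xi)$ be a vector function of class $\mathrm{Lip}^j$, with $\xi$ in a ball of $\mathbb R^d$, that vanishes on a thick set $\mathcal A$. We claim that there are a Lipschitz map $\omega(y,\zeta)$, with $\zeta$ in a ball of $\mathbb R^{d'}$, and a thick set $\mathcal A'$ such that

$$(y,\omega(y,\zeta))\in\mathcal A,\qquad |\chi(y,\omega(y,\zeta'))|\le C|\zeta'-\zeta|^j \tag{2}$$

for all $(y,\zeta)\in\mathcal A'$ and all $\zeta'$ in the ball. Moreover, either $d'<d$, or $\omega(y,\zeta)=\zeta$ and all $\xi$-derivatives of $\chi$ of order less than $j$ vanish on $\mathcal A'$.

We use induction on $d+j$. The cases $j=1$ and $d=0$ are immediate. Otherwise there are two possibilities.

If $\chi_\xi=0$ on a thick part of $\mathcal A$, apply the claim to $\chi_\xi$ and $j-1$. Integration along the image of the segment $[\zeta,\zeta']$ then gives (2).

If not, some component of $\chi$ has nonzero gradient on a thick part of $\mathcal A$. Localize, equate this component to zero, and solve for one coordinate of $\xi$. Substitute the solution into $\chi$ and apply the claim in dimension $d-1$.

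*Step 2.* Suppose that the set of pairs $(y,w)$ violating the lemma is thick. We may assume that $\dim\ker\mathcal G_w=d\le\nu$ is constant on it. After localization, solve $N-d$ independent equations of the system in the form $w=\kappa(y,\xi)$, $\xi\in\mathbb R^d$. Put $\chi(y,\xi)=\mathcal G(y,\kappa(y,\xi))$. On the corresponding thick set $\mathcal A$ we have $\chi=0$ and $\chi_\xi=0$.

Apply Step 1 with $j=\nu$, and put $W(y,\zeta)=\kappa(y,\omega(y,\zeta))$. For $(y,\zeta)\in\mathcal A'$ and $w=W(y,\zeta)$, the Lipschitz property of $W$ gives

$$\mathcal G(y',W(y',\zeta))=\mathcal G_y(y,w)(y'-y)+\mathcal G_w(y,w)\big(W(y',\zeta)-w\big)+o(|y'-y|).$$

Since $\mathcal G_y\notin\operatorname{Im}\mathcal G_w$, the norm of this vector is at least $|y'-y|/i$ for $|y'-y|\le1/i$, with some integer $i$. Pass to a thick part of $\mathcal A'$ on which $i$ is fixed and $y$ ranges over an interval of length $1/i$. For any two of its points $(y,\zeta)$ and $(y',\zeta')$,

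$$|y'-y|\le i\,|\chi(y',\omega(y',\zeta))|\le C|\zeta-\zeta'|^\nu. \tag{3}$$

Thus $y$ is a function of $\zeta$ on a bounded set $S\subset\mathbb R^{d'}$. It remains to show that $y(S)$ is null, which contradicts thickness.

*Step 3.* If $d'<\nu$, this follows from (3) by covering $S$ with small cubes.

Let $d'=\nu$. Then $d'=d$ and $\omega(y,\zeta)=\zeta$. By (3), null subsets of $S$ have null images. Let $\zeta'\in S$ be a density point of the closure of $S$, and put $y'=y(\zeta')$. We show that

$$\chi(y',\zeta)=o(|\zeta-\zeta'|^\nu). \tag{4}$$

For $\nu=1$ this holds because $\chi_\xi(y',\zeta')=0$. For $\nu\ge2$, each $\zeta$ lies within $o(|\zeta-\zeta'|)$ of a point $\zeta''\in S$. The derivative $D_\xi^{\nu-1}\chi$ vanishes at $(y(\zeta''),\zeta'')$, so by (3)

$$|D^{\nu-1}_\xi\chi(y',\zeta)|\le C\big(|y'-y(\zeta'')|+|\zeta-\zeta''|\big)=o(|\zeta-\zeta'|).$$

Taylor's formula now gives (4).

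By (3) and (4), $|y(\zeta)-y(\zeta')|=o(|\zeta-\zeta'|^\nu)$ at every such $\zeta'$. Fix $\epsilon>0$. Let $S_j$ consist of those $\zeta'$ for which $|y(\zeta)-y(\zeta')|\le\epsilon|\zeta-\zeta'|^\nu$ whenever $\zeta\in S$ and $|\zeta-\zeta'|\le1/j$. Covering by cubes bounds the outer measure of $y(S_j)$ by $C\epsilon$, with $C$ independent of $j$ and $\epsilon$. The sets $S_j$ increase and cover all the density points considered. Hence $y(S)$ is null. $\square$

## 5. Proof of Theorem 1

**The energy as a function of the control.** Put $g(t,u)=H(t,t,x^0(t),u)+\psi_t(t)$. With the convention $\psi_x(b+0)=0$, integration by parts gives

$$g(t,u)=\psi_t(t)-\int_{[t,b]}d\psi_x(\tau)\,f(\tau,t,x^0(t),u). \tag{5}$$

The functions $x^0$ and $R$ are Lipschitz. Hence (5) and the adjoint equations yield

$$g(t',u)-g(t,u)=\sum_k\Gamma_k(t,u)\big(\mu_k(t')-\mu_k(t)\big)+O(|t'-t|), \tag{6}$$

and the same formula holds with $g_u,\Gamma_{ku}$ in place of $g,\Gamma_k$. The summand $\Phi_{kx}R$ of $\Gamma_k$ comes from the term $d\psi_xR$.

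At the continuity points of $\mu$, introduce the parameter $y=t+\sum_k\mu_k(t)$. Then $t,\mu_k,\psi_x,\psi_t$ are Lipschitz functions of $y$. Let $Y$ be the set of values of $y$ at which $dt/dy=0$ and all the derivatives $c_k=d\mu_k/dy$ exist. The singular continuous part of $\sum d\mu_k$ is the image of Lebesgue measure on $Y$ under $y\mapsto t$. So we must prove that $Y$ is null.

On $Y$ we have $c\ge0$, $\sum c_k=1$, and $c_k=0$ for inactive constraints. By (6),

$$g_y=\Gamma_c,\qquad (g_u)_y=\Gamma_{cu}. \tag{7}$$

The functions $F,G,F_u,G_u$, evaluated at $(t,x^0(t),u)$, and the functions $\Gamma_k$ are Lipschitz in $t$. Their $y$-derivatives therefore vanish on $Y$. By (5) and the smoothness assumptions, $g,F,G,\Gamma_k$ are of class $\mathrm{Lip}^\varkappa$ in $(y,u)$, with continuous second $u$-derivatives. In case (ii) they belong to every class $\mathrm{Lip}^j$.

Let $y\in Y$, let $t$ be the corresponding time, and let $u\in U(t)$. Let $I$ be the set of mixed inequalities active at $(t,x^0(t),u)$. Take times tending to $t$ at which all pointwise conditions hold, along which $u^0\to u$ and $h,m$ converge. In the limit,

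$$g=0,\qquad g_u-h_IF_{Iu}-mG_u=0,\qquad F_I=0,\qquad G=0. \tag{8}$$

Put

$$T=\ker F_{Iu}\cap\ker G_u,\qquad M=(g-h_IF_I-mG)_{uu}.$$

If the rows of $F_{Iu}$ and $G_u$ are linearly independent, their common kernel depends continuously on the point. The Legendre condition then gives $M\le0$ on $T$.

Below, Lemma 4.1 is applied to finitely many systems, one for each choice of index sets. We discard all the exceptional null sets of $y$.

**Differentiating the energy law.** Apply the lemma to $\mathcal G=(g,F_I,G)$ with $w=u$ and $\nu=\varkappa$. By RMC, the kernel has dimension at most $r-d(G)$. We obtain $\bar u\in T$ with $\Gamma_c+g_u\bar u=0$. Since $g_u\in T^\perp$ by (8),

$$\Gamma_c(t,u)=0\quad\text{for all }u\in U(t). \tag{9}$$

Thus RSC applies at every $u\in U(t)$. In particular, $M\le0$ on $T$ and $\Gamma_{cu}\notin T^\perp$. It follows that

$$\bar u\in T,\quad M\bar u+\Gamma_{cu}\in T^\perp\quad\Longrightarrow\quad\Gamma_{cu}\bar u>0. \tag{10}$$

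Indeed, $\Gamma_{cu}\bar u=-\langle M\bar u,\bar u\rangle\ge0$. In case of equality, semidefiniteness would give $M\bar u\in T^\perp$, and hence $\Gamma_{cu}\in T^\perp$.

Let $\mathcal K$ be the set of state constraints active at $t$.

**Case (i).** We have $\Gamma_k(t,u)=0$ for all $k\in\mathcal K$. If $d(\Phi)=1$, this is (9). Otherwise, discard the discontinuities of $u^0$ and use the fact that $\Phi_k(\cdot,x^0(\cdot))$ has an interior maximum at $t$.

Apply the lemma with $\nu=\varkappa-1$ to

$$\mathcal G=(g_u-h_IF_{Iu}-mG_u,\;F_I,\;G,\;\Gamma_{\mathcal K}),\qquad w=(u,h_I,m).$$

By RSC, an element of $\ker\mathcal G_w$ is determined by its $u$-component, and that component lies in $T\cap\ker\Gamma_{cu}$. So the kernel has dimension at most $\varkappa-1$. The lemma and (7) give $\bar u\in T$ with $M\bar u+\Gamma_{cu}\in T^\perp$ and $\Gamma_{cu}\bar u=0$. This contradicts (10). Hence $Y$ is null.

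**Case (ii).** Apart from countably many times, $t$ is a limit of other times $t'$ at which all constraints from $\mathcal K$ are active. The mean of $\Gamma_{\mathcal K}(\tau,u^0(\tau))$ between $t$ and $t'$ is zero. Consequently there are $u^1,\dots,u^j\in U(t)$, with $j\le d(\Phi)+1$, such that

$$0\in\operatorname{co}\{\Gamma_{\mathcal K}(t,u^1),\dots,\Gamma_{\mathcal K}(t,u^j)\}. \tag{11}$$

Form one system from the last three equations in (8) for all the $u^i$, together with the equations $\tilde c\cdot\Gamma_{\mathcal K}(t,u^i)=0$. The unknowns are all the triples $(u^i,h^i,m^i)$ and a common vector $\tilde c$. By (9), the system holds at $\tilde c=c$.

The lemma, with $\nu$ equal to the number of unknowns, gives vectors $\bar u^i$ satisfying the hypothesis of (10) at $u^i$, and a vector $\bar c$ such that

$$\bar c\cdot\Gamma_{\mathcal K}(t,u^i)=-\Gamma_{cu}(t,u^i)\bar u^i<0\quad\text{for all }i.$$

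This contradicts (11). Again $Y$ is null.

**Atoms.** The remaining argument is of a known kind; compare [1, 2]. Assume the maximum condition, and let $\mu$ have a jump $c\ne0$ at $t$. The one-sided limits $g^\pm=g(t\pm0,\cdot)$ satisfy $g^+=g^-+\Gamma_c$. By RMC, each control value feasible at $t$ is a limit of values feasible at neighboring times. Hence $g^\pm\le0$ on the feasible set.

The function $\sum c_k\Phi_k(\cdot,x^0(\cdot))$ is nonpositive and vanishes at $t$. So some essential left limit value $u\in U(t)$ of the control satisfies $\Gamma_c(t,u)\ge0$. For this value $g^-(u)=0$, and therefore $g^+(u)=\Gamma_c(t,u)=0$. Thus $u$ maximizes both $g^-$ and $g^+$. The Lagrange rule puts $\Gamma_{cu}$ in the span of the active mixed gradients, contrary to RSC.

So $\mu$ is absolutely continuous, and by b) so are $\psi_x$ and $\psi_t$. $\square$

## 6. An auxiliary curve

In the example, the maximum condition has to control the increments of a singular function quadratically. The next proposition provides the required inequality. Its proof uses successive laminations, as in convex integration [14]. The slopes perform a stopped random walk, a device that Kahane [12] used to construct singular measures.

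Put $\varepsilon=1/100$, $V=\varepsilon\mathbb Z\cap[-1,1]$, and $e_\sigma=(1,\sigma)^\top$.

**Proposition 6.1.** *On $[-1,2]$ there exist a Lipschitz function $q$, a symmetric $2\times2$ matrix function $B$, and a nondecreasing function $\mu$ such that:*

*(a) $\dot q\in V$ a.e., and $B,\mu$ are Hölder continuous with every exponent $\gamma<1$;*

*(b) $\mu=0$ on $[-1,0]$, $\mu=1$ on $[1,2]$, and $\mu$ is locally constant on an open set of full measure;*

*(c) for all $s,t$ and all $|\sigma|\le1$,*

$$\Omega_\sigma(s,t):=\int_s^t e_\sigma^\top\big(B(\tau)-B(s)\big)e_{\dot q(\tau)}\,d\tau\ \ge\ \frac1{40}\big(\mu(t)-\mu(s)\big)^2 .$$

*Proof.* We construct continuous piecewise linear triples $(q_j,B_j,\mu_j)$. Each linear piece is described by numbers $(\theta,K,A,\rho)$, with $\theta\in V$ and $K\ge1$, through

$$\dot q=\theta,\qquad \dot B=\begin{pmatrix}K-A\theta^2&A\theta\\A\theta&-A\end{pmatrix},\qquad \dot\mu=\rho. \tag{12}$$

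For any such triple,

$$\Omega_\sigma(s,t)=\int_s^t\!\!\int_s^\tau\Big[K(\tau')-A(\tau')\big(\sigma-\theta(\tau')\big)\big(\theta(\tau)-\theta(\tau')\big)\Big]d\tau'\,d\tau. \tag{13}$$

Write $\lambda(\theta)=\cos(\pi\theta/2)$. Pieces with $\rho=0$ are *passive* and are never changed. Every other piece is *active* and is assigned one of two types:

- type I, for which $\rho\le\sqrt K\,\lambda(\theta)$ and $0\le A\le K/(8\varepsilon)$;
- type II, for which $(1-\varepsilon^2)\rho\le\sqrt K\,\lambda(\theta)$ and $A=K/(8\varepsilon)$.

In particular, $|\theta|<1$ on active pieces.

Initially, all three functions vanish at $-1$, and $\theta=0$, $K=1$, $A=0$ everywhere. The piece $[0,1]$ has type I with $\rho=1$, and the two remaining pieces are passive.

*The inductive step.* Divide the middle half of each active piece into short periods of equal length. Split every period as follows.

On a piece of type I, a fraction $1-\varepsilon^2$ of the period receives type II and the numbers

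$$\big(\theta,\;K,\;K/(8\varepsilon),\;\rho/(1-\varepsilon^2)\big).$$

The rest receives $(\theta,K,A',0)$, where $A'$ is chosen to preserve the mean of $A$.

On a piece of type II, the two halves of the period receive

$$(\theta\pm\varepsilon,\;K+A\varepsilon^2,\;A,\;\rho_\pm),\qquad \rho_\pm=\rho\,\frac{\lambda(\theta\pm\varepsilon)}{\lambda(\theta)\lambda(\varepsilon)}.$$

Here $K+A\varepsilon^2=K(1+\varepsilon/8)$, and for our $\varepsilon$

$$(1+\varepsilon/8)(1-\varepsilon^2)^2\lambda(\varepsilon)^2>1.$$

So each half either is passive or satisfies the conditions of type I, which we then assign to it.

Both operations preserve the means of all three derivatives in (12) over a period. The triple is therefore unchanged outside the middle halves. As the periods shrink, the new triple tends uniformly to the old one, and $\dot q_{j+1}\to\dot q_j$ weakly-* in $L_\infty$. Hence the new $\Omega_\sigma(s,t)$ tends uniformly to the old one.

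*The inequality.* Write $\Delta$ for increments from $s$ to $t$. We maintain

$$\Omega_\sigma(s,t)\ge\kappa_j\big((\Delta\mu_j)^2+(\Delta t)^2\big),\qquad \kappa_j=\frac{1+2^{-j}}{40}. \tag{14}$$

For $j=0$ this holds because $\Omega_\sigma=(\Delta t)^2/2$. In passing to $j+1$ there are three cases.

1. The points $s,t$ lie in one active piece of stage $j$, with parameter $K$. For type I, the new integrand in (13) equals $K$. For type II, it is at least $K-A\cdot2\cdot2\varepsilon=K/2$. So $\Omega_\sigma\ge K(\Delta t)^2/4$. The new slopes of $\mu$ on the piece are at most $2\sqrt K$, whence $(\Delta\mu_{j+1})^2+(\Delta t)^2\le5K(\Delta t)^2$. This gives (14) with the constant $1/20$.

2. The interval between $s$ and $t$ meets none of the altered middle halves. Then nothing changes.

3. In all other cases, $|t-s|$ is at least a quarter of the length of the shortest piece of stage $j$. Since $\kappa_{j+1}<\kappa_j$, uniform convergence gives (14) once the periods are short enough.

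*The limit.* The Lipschitz constants at stage $j$ are at most $C2^j$, whatever the periods. Choose the periods so short that consecutive triples also differ by at most $2^{-j^2}$. By interpolation, the triples converge in every Hölder norm of exponent $\gamma<1$. Inequality (c) passes to the limit.

Let $\ell_1,\ell_2$ be the total lengths of the pieces of types I and II. After one step,

$$\ell_1'\le\tfrac12(\ell_1+\ell_2),\qquad \ell_2'=\tfrac12\big((1-\varepsilon^2)\ell_1+\ell_2\big).$$

The matrix of this recursion has spectral radius $\frac12(1+\sqrt{1-\varepsilon^2})<1$. So the passive pieces fill $[-1,2]$ up to a null set. On each of them $\mu$ is constant and $\dot q\in V$. This proves (a) and (b). $\square$

## 7. Proofs of Theorems 2 and 3

**The form of the examples.** Fix $D\in C^\infty(\mathbb R)$ that vanishes on $[0,1]$ and is positive elsewhere. The controls are $u=(v,w)\in\mathbb R\times\mathbb R^d$, where $d=r-1$. Write $z=(t,q)$. From now on $x$ is a scalar state.

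Suppose we are given Lipschitz functions $z^0(t)=(t,q^0(t))$ and $P(t)=(E(t),p(t))$ of equal dimension on $[-1,2]$. Suppose also that $\mu$ is continuous and nondecreasing, vanishes on $[-1,0]$, and is constant on $[1,2]$. Consider the problem

$$\begin{gathered}\int_{-1}^2L(t,q,v,w)\,dt-\mu(2)x(2)+p(2)q(2)\to\min,\\ \dot x=v,\qquad \dot q=\sigma(w),\qquad x\le D(t),\end{gathered}\tag{15}$$

with both end times fixed, $x(-1)=0$ and $q(-1)=q^0(-1)$. An additional state for the integral makes it a Problem A with $R=0$.

The reference process is $x=v=0$, $q=q^0$, $w=w^0(t)$. We shall choose $L,\sigma,w^0$ so that, almost everywhere along this process,

$$\sigma(w^0)=\dot q^0,\qquad L=-P\cdot\dot z^0,\qquad L_z=-\dot P,\qquad L_v=\mu, \tag{16}$$

and so that, for all $t,v,w$,

$$-P(t)\cdot(1,\sigma(w))+\mu(t)v-L(z^0(t),v,w)\le0. \tag{17}$$

These relations suffice. Take $\alpha_0=1$, the costate $-1$ for the integral, $\psi_x=\mu$, and $(\psi_t,\psi_q)=-P$. The adjoint equations follow from (16), since $\dot D\,d\mu=0$. The left side of (17) is $H+\psi_t$, and it vanishes along the process. This gives d), e) and the maximum condition. The terminal conditions for the states hold by the choice of the cost, and the other transversality conditions determine $\beta$.

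For uniqueness, consider any stationary tuple. The costate of the integral is $-\alpha_0$, and stationarity in $v$ gives $\psi_x=\alpha_0\mu$. The measure of the tuple is therefore $d\psi_x=\alpha_0\,d\mu$. The remaining multipliers are determined linearly by $\alpha_0$ through b), c) and e). Thus (16) and (17) imply properties (i) and (ii) of Theorem 2.

**A tree of cubes.** We use nested cubes in the manner of Whitney [15]. Start with a unit cube in $\mathbb R^d$, the *root*, of level $0$. Divide each cube of level $j-1$ into $2^d$ equal cubes. At the center of each of them place a closed cube $Q$ of level $j$, with side $2^{-j}/(j+1)$. Denote the parent of $Q$ by $Q^*$.

Choose smooth functions $0\le\chi_Q\le1$, equal to $1$ on $Q$ and supported inside the corresponding part of $Q^*$, with

$$|D^i\chi_Q|\le C_i\,(j^22^j)^i.$$

Functions of the same level have disjoint supports.

Match the cubes of level $j$ with the $2^{dj}$ equal half-open intervals $I_Q$ that partition $[-1,2)$, preserving inclusions. Let $s_Q$ be the left end of $I_Q$. Each $t\in[-1,2)$ determines a chain of cubes with a single common point. This point is a measurable function of $t$, and we call it the *point corresponding to $t$*.

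**Proof of Theorem 2.** Take $q^0=q$, $B$ and $\mu$ from Proposition 6.1, and put $P(t)=\int_{-1}^tB\dot z^0\,d\tau$.

Use one tree for each $\theta\in V$, with disjoint roots $Q_\theta$. Let $\sigma:\mathbb R^d\to[-1,1]$ be smooth and equal to $\theta$ on $Q_\theta$. Let $w^0(t)$ be the point corresponding to $t$ in the tree with $\theta=\dot q^0(t)$. Define

$$\ell_s(z,v,w)=-e_{\sigma(w)}^\top\big[P(s)+B(s)(z-z^0(s))\big]+\mu(s)v .$$

If $L$ is replaced by $\ell_s+10v^2$, the left side of (17) becomes

$$-\Omega_{\sigma(w)}(s,t)+(\mu(t)-\mu(s))v-10v^2, \tag{18}$$

which is nonpositive by Proposition 6.1(c).

We glue the functions $\ell_s$ together, cutting off in $(z,v)$ as well as in $w$. The second cutoff gains the last derivative needed for sharpness.

Let $0\le\vartheta\le1$ be a smooth function on $\mathbb R^3$, equal to $1$ on the ball of radius $10$ and supported in the ball of radius $11$, both centered at the origin. For $Q$ of level $j\ge1$, put

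$$\Theta_Q(z,v,w)=\chi_Q(w)\,\vartheta\big(2^j(z-z^0(s_Q)),\,2^jv\big).$$

We have $|z^0(s_Q)-z^0(s_{Q^*})|\le9\cdot2^{-j}$. Hence, for $j\ge2$, $\Theta_{Q^*}=1$ wherever $\Theta_Q\ne0$. Set

$$L=10v^2+\ell_{-1}+\sum_{Q\text{ of level}\ge1}\Theta_Q\,(\ell_{s_Q}-\ell_{s_{Q^*}}). \tag{19}$$

*Smoothness.* Fix $\gamma<1$. On the support of $\chi_Q$ the function $\sigma$ is constant, so $\ell_{s_Q}-\ell_{s_{Q^*}}$ is an affine function of $(z,v)$ there. Its gradient is $O(2^{-dj\gamma})$. Its value at $(z^0(s_Q),0)$ is

$$-\Omega_\sigma(s_{Q^*},s_Q)=O(2^{-dj(1+\gamma)}).$$

It is therefore $O(2^{-j(1+d\gamma)})$ on the support of $\Theta_Q$. The sum $S_j$ of all terms of level $j$ satisfies

$$\|D^iS_j\|_\infty\le C_{i,\gamma}\,2^{-j(1+d\gamma)}(j^22^j)^i,\qquad i\ge0.$$

By interpolation, the series converges in $C^{d,\gamma'}$ whenever $d+\gamma'<1+d\gamma$. Since $\gamma<1$ is arbitrary, $L\in C^{r-1,\gamma'}$ for every $\gamma'<1$. As $r\ge3$, in particular $L\in C^2$.

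*Inequality (17).* At any point, the cubes with $\Theta_Q\ne0$ form a chain, and the sum in (19) telescopes. The value of $L-10v^2$ is a convex combination of two values $\ell_s$, or a limit of values $\ell_s$. So (17) follows from (18).

*Relations (16).* At $(z^0(t),0,w^0(t))$ we have $\Theta_Q=1$ along the chain corresponding to $t$, and $\Theta_Q=0$ for all other cubes. All the gradients of the $\Theta_Q$ vanish there, because $0\le\Theta_Q\le1$. The series converges in $C^1$, so $L$ has the same value and gradient as $\ell_t$ at this point. Thus $L=-P\cdot\dot z^0$ and $L_v=\mu$. Since $B$ is symmetric, also $L_z=-B\dot z^0=-\dot P$.

Finally, property (iii) follows from Proposition 6.1(a),(b). $\square$

**Proof of Theorem 3.** Normalize $\mu(0)=0$ and extend $\mu$ by constants to $[-1,2]$. Choose $0<\delta<1/2$ with $1+2\delta\le2\gamma$. We first construct $z^0,P\in C^{1,\delta}$ such that

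$$\Omega(s,t):=\Delta P\cdot\dot z^0(s)-\dot P(s)\cdot\Delta z^0\ \ge\ c_0|t-s|^{1+2\delta},\qquad c_0>0. \tag{20}$$

Scales are assigned to coordinates cyclically, as in Assouad's embedding [3].

Let $\mathbf e_0,\dots,\mathbf e_{N-1}$ be the standard basis of $\mathbb C^N$, and put $[\zeta,\zeta']=\operatorname{Im}(\bar\zeta\cdot\zeta')$. For $j\ge0$, let

$$a_j=2^{-j\delta},\qquad \zeta_j(t)=2^{-j}a_j\exp(i2^jt)\,\mathbf e_{j\bmod N}.$$

Define

$$q^0+ip=\zeta=\sum_j\zeta_j,\qquad E=-\sum_{j<k}[\dot\zeta_j,\zeta_k].$$

For fixed $k$, the corresponding part of $E$ has first derivative $O(a_k)$ and second derivative $O(2^ka_k)$, and the same is true of $\zeta_k$. Hence $\zeta,E\in C^{1,\delta}$.

Write $\mathcal T\phi=\phi(t)-\phi(s)-\dot\phi(s)(t-s)$ and $\tau=|t-s|$. Then $\Omega=\mathcal TE+[\dot\zeta(s),\mathcal T\zeta]$. Expanding the products gives

$$\begin{aligned}\Omega={}&\sum_j2^{-j}a_j^2(1-\cos2^j\tau)\\&+\sum_{j<k}\Big([\dot\zeta_k(s),\mathcal T\zeta_j]-[\Delta\dot\zeta_j,\Delta\zeta_k]-[\mathcal T\dot\zeta_j,\zeta_k(s)]\Big).\end{aligned}$$

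For $\tau>0$, choose $j$ with $1\le2^j\tau\le3$. This term shows that the first sum is at least $(1-\cos1)(\tau/3)^{1+2\delta}$.

Each bracket in the second sum vanishes unless $N$ divides $k-j$, and its absolute value is at most $a_ja_k\tau\min\{2^j\tau,2\}$. So the second sum is bounded in absolute value by

$$\frac{3\tau}{2^{N\delta}-1}\sum_ja_j^2\min\{2^j\tau,2\}\le\frac{C_\delta}{2^{N\delta}-1}\,\tau^{1+2\delta}.$$

This proves (20) for large $N$. In particular, $4C\,\Omega\ge(\Delta\mu)^2$ for some $C>0$.

Now put

$$\ell_s(z,v)=-P(s)\cdot\dot z^0(s)-\dot P(s)\cdot(z-z^0(s))+\mu(s)v,\qquad \Xi_s=(\dot q^0(s),\ell_s).$$

The curve $s\mapsto\Xi_s$ lies in a finite-dimensional space and is Hölder continuous with exponent $\delta$. Take one tree of cubes with $d\delta>\nu$, and set

$$\big(\sigma(w),\ell(\cdot,\cdot,w)\big)=\Xi_{-1}+\sum_Q\chi_Q(w)(\Xi_{s_Q}-\Xi_{s_{Q^*}}),\qquad L=\ell+Cv^2 .$$

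The terms of level $j$ have $C^\nu$ norm $O(2^{-dj\delta}(j^22^j)^\nu)$, so the series converges in $C^\nu$. At the point $w^0(t)$ corresponding to $t$, its sum is $\Xi_t$. This gives (16).

All values of the sum lie in the convex hull of the curve. The left side of (17) is affine in this value, and at $\Xi_s$ it equals $-\Omega(s,t)+v\,\Delta\mu-Cv^2\le0$. This gives (17). $\square$

**Comments on the assumptions of Theorem 1.** Let $\mu$ be the ternary Cantor function, extended by constants to $[-1,2]$. Each example below has the dynamics $\dot x=v$, fixed end times and initial state, and the cost $\int L\,dt-x(2)$. In each, RSC holds, $\psi_x=\mu$, and the measure is $d\mu$.

*The energy law is needed.* Take $L=(v^2-1)^2$ and the constraint $x\le0$. For $c\in[0,1]$, the equation $L'(v)=c$ has roots $v_-(c)\in[-1,-3/4]$ and $v_+(c)\ge1$. The function $L$ is strictly convex within distance $1/10$ of each root.

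On every gap of the Cantor set, use first $v_-(\mu)$ and then $v_+(\mu)$, switching so that the integral of $v$ over the gap is zero. Use $v_+$ on $[-1,0]$ and $v_-$ on $[1,2]$, and let $x(-1)=-1$. Then $x^0\le0$, with equality on the Cantor set. For an admissible process with $\|v-v^0\|_\infty\le1/10$, convexity and integration by parts bound the increment of the cost below by $-\int x\,d\mu\ge0$.

So the process is a weak minimum. It satisfies a)–d) and the strengthened Legendre condition. Consequently, the fixed-time conditions of [6] cannot replace those of [7] in Theorem 1.

*The Legendre condition is needed.* Take $L=vw$, the constraint $x\le D(t)$, and the process $x=v=0$, $w=\mu$. Conditions a)–e) hold with $\psi_t=0$.

*Smoothness $C^1$ of $\Phi$ is not enough.* Take $L=v^2/2$, $\Phi=x-\int_{-1}^t\mu\,d\tau-D(t)$, $x(-1)=0$ and $v=\mu$. Conditions a)–e) and the maximum condition hold with $\psi_t=-\mu^2/2$.
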